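\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\K}{\mathcal K}
\newcommand{\W}{\mathcal W}
\newcommand{\Smp}{\mathcal S}
\newcommand{\Lip}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{On the Possibility of Enforcing Local Differential Privacy Without Estimating It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user who can only sample from an obfuscation mechanism cannot estimate its level of local differential privacy (LDP) without trusting some claim about it. We ask whether the user can \emph{enforce} the advertised level instead. We look for a wrapper that is private whatever the black box does, and whose output has \emph{exactly} the distribution of the box whenever the box is $\epsilon$-LDP. Such wrappers exist. With $k$ inputs, $m$ outputs and no assumption on the box, level $\epsilon+\gamma$ can be enforced with $O(km\log k/\gamma)$ expected calls, and the dependence on each of $k$, $m$ and $\gamma$ is optimal up to logarithms. With a continuum of inputs, the best enforceable level is exactly $2\epsilon$. If the provider also claims Lipschitz densities on an interval, bounded away from zero, then $\epsilon+\gamma$ can be enforced for continuous inputs and outputs, and privacy holds even when that claim is false. The number of calls then has tail $O(n^{-1/3})$, and this exponent is optimal. We also give wrappers for R\'enyi LDP.
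\end{abstract}

\section{Introduction}
In the local model of differential privacy \cite{DMNS,DJW}, a user passes a value $x\in\X$ through a randomized mechanism $\K$ and releases only the result, an element of a set $\Z$. The mechanism is $\epsilon$-LDP when changing $x$ changes the probability of any event by a factor of at most $e^\epsilon$. The local version of R\'enyi differential privacy \cite{RDP} (LRDP) bounds a R\'enyi divergence instead. Often $\K$ is closed software supplied by the party that collects the data, so the user has reason to doubt the advertised $\epsilon$.

Gorla, Jalouzot, Granese, Palamidessi and Piantanida \cite{G} studied what such a user can learn by sampling. They proved that no almost surely terminating algorithm estimates $\epsilon$, even with two inputs and two outputs, because a violation may sit on an arbitrarily rare output. They also gave estimators for mechanisms with Lipschitz densities, and pointed out a weakness: a provider who lies about smoothness can deceive them. Their safety check tests only a necessary condition for Lipschitzness, so passing it guarantees nothing.

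A user who wants protection, however, does not have to know $\epsilon$. This suggests the following question.
\begin{quote}
\emph{Using only samples from $\K$, can the user produce a report that is private for every $\K$, and that is distributed exactly as $\K(x)$ whenever the provider told the truth?}
\end{quote}
Exactness matters to an honest collector. Its decoder is calibrated to $\K$, and a change of distribution can create a bias that does not shrink as more users report. But exactness seems to require telling honest mechanisms from dishonest ones, which \cite{G} shows to be impossible.

\subsection{Our contribution}
We answer the question affirmatively. Write $k=|\X|$ and $m=|\Z|$.
\begin{itemize}
\item For finite $\X$ and $\Z$, a claim of $\epsilon$-LDP can be turned into a guarantee of $(\epsilon+\gamma)$-LDP with $O(km\log k/\gamma)$ expected calls, however small the output probabilities are (Theorem~\ref{thm:finite}). We prove lower bounds $\Omega(k/\gamma)$ and $\Omega(m/\log^{9/2}m)$ (Theorem~\ref{thm:lower}). Even $\gamma=0$ is possible, with almost sure termination.
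\item For arbitrary $\X$, level $2\epsilon+\gamma$ costs $O(m/\gamma)$ expected calls (Theorem~\ref{thm:any}). When $\X$ is an interval, a level can be enforced if and only if it is at least $2\epsilon$.
\item In the Lipschitz setting of \cite{G}, where $\X$ and $\Z$ are intervals, level $\epsilon+\gamma$ can be enforced, and smoothness is needed only for exactness (Theorem~\ref{thm:lip}). Thus a lie about smoothness cannot harm the user's privacy. The number of calls has bounded moments of every order below $1/3$, and no wrapper achieves any order above $1/3$ (Theorem~\ref{thm:third}).
\item LRDP can be enforced with no loss on finite domains, and with loss $\gamma$ in the Lipschitz setting (Theorems~\ref{thm:renyi} and~\ref{thm:renyilip}).
\end{itemize}
Rare outputs defeat estimation because an estimator must account for all of them. A wrapper has to examine only the output it is considering for release. An output of probability $p$ takes about $1/p$ calls to examine, but it comes up with probability $p$, so it contributes a constant to the expected cost. The technical work is to carry out this examination without statistical error and to keep the repaired distributions normalized.

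Section~\ref{sec:prel} defines the model and the sampling tools. Section~\ref{sec:ldp} treats LDP, Section~\ref{sec:rdp} treats LRDP, and Section~\ref{sec:concl} concludes. Proofs that are omitted or sketched in the text are given in full in the appendix.

\subsection{Related work}
Black-box testing and estimation of privacy are studied in \cite{GM,AKD,Eureka,G}. Recent work gives sequential audits \cite{KDWZ} and optimal audits of R\'enyi privacy \cite{KVA}. These methods detect violations, or estimate parameters under assumptions. They do not give an unconditional guarantee of pure privacy.

Our requirement of ``always private, and faithful if the claim is true'' comes from the work on privacy wrappers, which was started by Jha and Raskhodnikova \cite{JR} and continued in \cite{KL,LRSS,AAS}. There the box is a function whose values can be read exactly, and the wrapper supplies the noise. Here the box is the noise, and its probabilities cannot be read. Closest to our question is the work of Dixit et al.\ \cite{DJRT}, who use a privacy tester to screen a randomized algorithm. They need an oracle for its output probabilities, and they obtain privacy only on typical datasets. Cryptographic reverse firewalls \cite{MS} have a similar aim for protocols with a known specification. We know of no earlier wrapper that is both exact and unconditionally private given only samples.

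Restricting a \emph{known} density to a band around a reference density is a standard step in locally private sampling \cite{HBCN}, and a factor $2$ also appears in the extension theorem of \cite{BCSZ}. In Theorem~\ref{thm:any}, both the density and the reference are unknown.

Our tools come from the theory of Bernoulli factories \cite{KO}, which Dughmi et al.\ \cite{DHKN} used to obtain exact incentive compatibility from samples. We use theorems of Nacu and Peres \cite{NP} and of Paes Leme and Schneider \cite{PS}. Lemma~\ref{lem:tele} combines randomized telescoping \cite{RG,KKLS} with the averaging over subsamples in \cite{NP}, and we claim no novelty for it. The rate in Lemma~\ref{lem:excess} is analogous to that of Huber's linear factory \cite{Huber}. Theorem~\ref{thm:lower}(d) uses moment matching, as in \cite{WY}.

\section{Preliminaries}\label{sec:prel}

\subsection{Privacy and wrappers}
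A mechanism $\K$ is a Markov kernel from $\X$ to $\Z$. Both sets have at least two elements, and $\Z$ is either countable or $[0,1]$. We write $p_x$ for the mass function or density of $\K(x)$, when it has one.

\begin{definition}
$\K$ is \emph{$\epsilon$-LDP} if $\Pr[\K(x)\in S]\le e^\epsilon\Pr[\K(y)\in S]$ for all $x,y$ and all measurable $S$. For $\alpha>1$, it is \emph{$(\alpha,\epsilon)$-LRDP} if $D_\alpha(\K(x)\|\K(y))\le\epsilon$ for all $x,y$, where $D_\alpha(p\|q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}$.
\end{definition}

Recall that $\epsilon$-LDP implies $(\alpha,\epsilon)$-LRDP. As in \cite{G}, the box is a sampler $\Smp$: each call $\Smp(y)$ returns an independent draw from $\K(y)$.

\begin{definition}[Wrapper]
A \emph{wrapper} $\W$ is a randomized procedure that receives $x\in\X$, makes adaptive calls to $\Smp$, and returns an element of $\Z$. It must terminate almost surely for every $\K$ and $x$. We write $\W^\K$ for the resulting mechanism and $N$ for the number of calls. Given a class of mechanisms, called \emph{honest}, $\W$ \emph{enforces $\epsilon'$-LDP} on that class if it satisfies:
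\begin{itemize}
\item \emph{soundness:} $\W^\K$ is $\epsilon'$-LDP for every $\K$;
\item \emph{transparency:} $\W^\K=\K$ for every honest $\K$.
\end{itemize}
Enforcing $(\alpha,\epsilon')$-LRDP is defined in the same way.
\end{definition}

The wrapper runs on the user's side. Only its result is released, and its calls and running time are not observed. We count calls to $\Smp$ and allow exact real arithmetic. Throughout, $\epsilon>0$. Implicit constants may depend on $\epsilon$ and, where they occur, on $\alpha,C,D,\tau$. They do not depend on $\K,x,k,m$ or $\gamma$.

\subsection{Probes}
\begin{definition}[Probe]
A \emph{probe} for a number $\theta$ is an almost surely terminating procedure whose result has mean $\theta$ and lies in a known interval $[-B,B]$. We call $B$ its \emph{bound}.
\end{definition}

Independent runs give probes for sums and products. If we can sample from $\mu$ and have probes with a common bound for the values $g(z)$, then probing at a fresh $z\sim\mu$ gives a probe for $\int g\,d\mu$. Costs compose by Wald's argument: if a subroutine is run $a$ times in expectation, and each run has expected cost at most $b$ given the past, then the expected total is at most $ab$.

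\begin{lemma}[Nacu and Peres]\label{lem:np}
Let $f$ be real analytic on a compact interval $J$. A probe of bound $B$ for $\theta\in J$ yields a probe for $f(\theta)$ and, if $f(J)\subset(0,1)$, a coin with heads probability $f(\theta)$. The new bound and the expected number of runs are bounded in terms of $f$, $J$ and $B$.
\end{lemma}

Suppose that we can sample from $\mu$ and have probes of bound $B$ for the values of a function $G\ge g_0>0$. The procedure $\textsc{Draw}(G)$ repeatedly samples $z\sim\mu$ and accepts it with probability $G(z)/(2B)$, using Lemma~\ref{lem:np}. Its result has $\mu$-density $G/\int G\,d\mu$. The expected number of rounds, and of runs per round, is bounded in terms of $B$ and $g_0$.

\begin{lemma}[Telescoping]\label{lem:tele}
Let $\xi_1,\xi_2,\dots$ be i.i.d., let $n_0\le n_1\le\cdots$, and let $T_j$ be a known function of $\xi_1,\dots,\xi_{n_j}$, with $T_{-1}=0$. Suppose that, for every list of $n_j$ values, the average of $T_j-T_{j-1}$ over all orderings of the list lies in $[-a_j,a_j]$, where $a_j>0$ and $A=\sum_ja_j<\infty$. Then $\lim_j\E T_j$ has a probe of bound $A$, which uses $n_j$ samples with probability $a_j/A$.
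\end{lemma}

The next lemma takes the place of a statistical test. It measures the violation of a constraint $v(\theta)\le0$ by a number that is exactly zero when the constraint holds. We write $u^+=\max(u,0)$.

\begin{lemma}[Excess]\label{lem:excess}
Suppose that each coordinate of $\theta\in\R^k$ has a probe of bound $B$. Let $v:\R^k\to\R$ be $L$-Lipschitz in the maximum norm, with $|v(0)|\le L$, and let $\eta\in[0,1]$. There is a probe of bound $O(1)$ for a number $h$ such that
\[
(v(\theta)-\eta)^+\le h\le v(\theta)^+ .
\]
If $\eta>0$, it runs each given probe $O(\log(2k)/\eta)$ times in expectation. The constants depend only on $B$ and $L$.
\end{lemma}

We call $h$ the \emph{$\eta$-excess} of $v(\theta)$. It is not random: it is determined by $v$, the parameters, and the laws of the given probes.

For a scalar $\theta$, let $h_1$ and $h_2$ be the $\eta$-excesses of $\theta-b$ and $a-\theta$. The \emph{$\eta$-clipping} of $\theta$ to $[a,b]$ is $\theta-h_1+h_2$. It lies in $[a-\eta,b+\eta]$, and it equals $\theta$ when $\theta\in[a,b]$.

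\section{On the enforcement of $\epsilon$ in Local Differential Privacy}\label{sec:ldp}
Until Section~\ref{sec:lip}, $\Z$ is countable and the honest mechanisms are \emph{all} the $\epsilon$-LDP ones.

\subsection{Impossibility results}
\begin{theorem}[Impossibility]\label{thm:lower}
Let $\W$ enforce $\epsilon'$-LDP, with $\epsilon'<\infty$. Let $N^\star$ be the supremum of $\E N$ over all inputs and all honest mechanisms.
\begin{enumerate}
\item[(a)] No constant bounds $N$ for all $\K$ and $x$.
\item[(b)] If $\X$ is uncountable, then $\epsilon'\ge2\epsilon$.
\item[(c)] Let $|\X|=k$. For fixed $\epsilon'<2\epsilon$, we have $N^\star=\Omega(k)$. If $\epsilon'=\epsilon+\gamma$ and $0<\gamma\le\gamma_0(\epsilon)$, then $N^\star=\Omega(k/\gamma)$.
\item[(d)] Let $|\Z|=m$. For fixed $\epsilon'$, we have $N^\star=\Omega(m/\log^{9/2}m)$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof idea]
For (a), a bounded number of calls makes $\W^\K$ a polynomial in $\K$. For (b) and (c), raise a probability at one input and lower it at another, so that each change alone is honest and the two together are not. One of the two inputs must then find the other. For (d), hide violations in a mechanism that short runs cannot distinguish from an honest one.
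\end{proof}

In particular, learning $\K$ from a sample of fixed size and repairing the estimate cannot work.

\subsection{Finitely many inputs}
Fix $x_0\in\X$ and let $\mu=\K(x_0)$. We first replace the ratios $p_x/\mu$, which may be huge, by functions that can always be probed. For a dishonest $\K$ these functions may take negative values.

\begin{lemma}\label{lem:ratio}
For every $\K$ there are functions $r_x$ on the support of $\mu$ such that $\int r_x\,d\mu=1$, $r_{x_0}\equiv1$, and $r_x=p_x/\mu$ if $\K$ is honest. Each value $r_x(z)$ has a probe of bound $O(1)$ that makes $O(1/\mu(z)+m)$ expected calls.
\end{lemma}

Algorithm~\ref{alg:wrap} repairs a violation at $z$ by adding the same amount $d(z)$ to every $r_y(z)$. The normalizing constant is then the same for all inputs, so normalization costs no privacy. The functions in the algorithm are never computed. They are accessed only through their probes.

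\begin{algorithm}[h]
\caption{Wrapper for finite $\X$}\label{alg:wrap}
\begin{algorithmic}[1]
\State \textbf{Input:} $x\in\X$, $\epsilon$, $\gamma$
\State $\eta\gets e^{-\epsilon}(1-e^{-\gamma})$
\State Let $d(z)$ be the $\eta$-excess of $\big(\max_y r_y(z)-e^\epsilon\min_y r_y(z)\big)/(e^\epsilon-1)$
\State \Return $\textsc{Draw}(r_x+d)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Correctness]\label{thm:finite}
Let $|\X|=k<\infty$ and $\gamma\in[0,1]$. Algorithm~\ref{alg:wrap} enforces $(\epsilon+\gamma)$-LDP. If $\gamma>0$ and $m<\infty$, then $\E N=O(km\log k/\gamma)$ for every $\K$ and $x$.
\end{theorem}
\begin{proof}
Fix $z$ in the support of $\mu$. Let $\overline G$ and $\underline G$ be the largest and smallest of the numbers $G_y(z)=r_y(z)+d(z)$. We have $\overline G\ge r_{x_0}(z)=1$, so Lemma~\ref{lem:excess} gives
\[
\overline G-e^\epsilon\underline G\le(e^\epsilon-1)\eta\le(1-e^{-\gamma})\overline G .
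\]
Hence $\overline G\le e^{\epsilon+\gamma}\underline G$. In particular $\underline G\ge e^{-\epsilon-1}$, so \textsc{Draw} applies. The integral $\int G_y\,d\mu=1+\int d\,d\mu$ does not depend on $y$, and soundness follows.

If $\K$ is honest, the quantity in line 3 is at most $0$. So $d=0$ and the result has law $r_x\mu=\K(x)$.

A round of \textsc{Draw} at $z$ uses $O(k\log k/\gamma)$ probes from Lemma~\ref{lem:ratio} in expectation. Since $\E_{z\sim\mu}[1/\mu(z)]\le m$, the cost bound follows.
\end{proof}

\begin{remark}
For $k=m=2$, the setting of the impossibility theorem of \cite{G}, the cost is $\Theta(1/\gamma)$. There is no conflict with that theorem, because the wrapper does not decide whether the provider lied.
\end{remark}

\subsection{Arbitrarily many inputs}
Comparing $x$ with $x_0$ alone removes the dependence on $k$.

\begin{theorem}\label{thm:any}
For every $\X$ and $\gamma\in[0,1]$, some wrapper enforces $(2\epsilon+\gamma)$-LDP. If $\gamma>0$ and $m<\infty$, it satisfies $\E N=O(m/\gamma)$ for every $\K$ and $x$. Hence, for uncountable $\X$, $\epsilon'$-LDP can be enforced if and only if $\epsilon'\ge2\epsilon$.
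\end{theorem}
\begin{proof}[Proof idea]
Clip $r_x$ to $[e^{-\epsilon},e^\epsilon]$. Normalizing could push the result out of this band. To prevent this, first add a constant proportional to the total mass that was clipped.
\end{proof}

\subsection{On the Lipschitzness assumptions}\label{sec:lip}
Now let $\X=\Z=[0,1]$. Other closed intervals reduce to this case by rescaling. For $C,D>0$ and $0<\tau<1$, let $\Lip$ be the class of mechanisms whose densities $p_x(z)$ are $C$-Lipschitz in $z$, $D$-Lipschitz in $x$, and at least $\tau$. The estimators of \cite{G} assume the two Lipschitz conditions with $C<2$, which implies the lower bound with $\tau=1-C/2$. We allow any $C$. So every truncated Laplace or Gaussian mechanism of \cite{G} belongs to such a class.

The honest mechanisms are now the $\epsilon$-LDP members of $\Lip$. Soundness is still required for all mechanisms, including those that have no density and those that write $x$ in the remote digits of their output.

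In this setting $\mu$ is Lebesgue measure, and Lemma~\ref{lem:ratio} is replaced by the following.

\begin{lemma}\label{lem:haar}
For every $\K$ there are functions $r_x$ on $[0,1]$ such that $\int r_x=1$, and $r_x=p_x$ if $\K(x)$ has a $C$-Lipschitz density. Each value $r_x(z)$ has a probe of bound $O(1)$ whose number of calls exceeds $n$ with probability $O(n^{-1/3})$.
\end{lemma}

\begin{theorem}[Correctness]\label{thm:lip}
For $\gamma\in(0,1]$, some wrapper enforces $(\epsilon+\gamma)$-LDP on the $\epsilon$-LDP members of $\Lip$ and satisfies, for every $\K$ and $x$,
\[
\Pr(N>n)=O\big(\gamma^{-2}\log(2/\gamma)\,n^{-1/3}\big).
\]
\end{theorem}
\begin{proof}[Proof idea]
Divide $\X$ into buckets, as in \cite{G}. Instead of trusting that $r_x$ is close to the function at the mid-point of its bucket, force this by clipping. Then repair the mid-points as in Algorithm~\ref{alg:wrap}.
\end{proof}

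The heavy tail cannot be avoided, even on honest mechanisms and even if a large loss of privacy is accepted.

\begin{theorem}[Optimality of the exponent]\label{thm:third}
Let $\W$ enforce $\epsilon'$-LDP on the $\epsilon$-LDP members of $\Lip$, with $\epsilon'<\infty$. For every $\beta>1/3$, $\E N^\beta$ is unbounded over inputs and honest mechanisms.
\end{theorem}
\begin{proof}[Proof idea]
An honest density can carry $M$ ripples of height about $1/M$ with arbitrary signs, and the wrapper must reproduce them. Learning a sign takes about $M^3$ calls. If runs of that length have probability much less than $1/M$, the ripples must be reproduced by short runs. Short runs respond linearly to the height, so they also reproduce ripples of height $1$, and these violate privacy.
\end{proof}

\section{On the enforcement of $\epsilon$ in Local R\'enyi Differential Privacy}\label{sec:rdp}
Estimation without assumptions is impossible for LRDP as well \cite{G}, and again enforcement is possible. Fix $1<\alpha<\infty$.

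\subsection{Finite domains}
\begin{theorem}\label{thm:renyi}
If $\X$ and $\Z$ are finite, some wrapper enforces $(\alpha,\epsilon)$-LRDP on the class of all $(\alpha,\epsilon)$-LRDP mechanisms.
\end{theorem}
\begin{proof}[Proof idea]
Mix each $p_x$ with the average of all the $p_y$, using the least weight that restores privacy. The privacy level is a discontinuous function of $\K$, but this weight is continuous.
\end{proof}

\subsection{Lipschitz densities}
\begin{theorem}\label{thm:renyilip}
For $\gamma\in(0,1]$, some wrapper enforces $(\alpha,\epsilon+\gamma)$-LRDP on the $(\alpha,\epsilon)$-LRDP members of $\Lip$, with $\Pr(N>n)\le A_\gamma n^{-1/3}$ for a constant $A_\gamma$ independent of $\K$ and $x$. For any wrapper that enforces a finite level on this class, and any $\beta>1/3$, $\E N^\beta$ is unbounded over inputs and honest mechanisms.
\end{theorem}

\section{Conclusion and Future work}\label{sec:concl}
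The sampling access that is too weak to estimate local privacy is strong enough to enforce it, without changing what an honest collector receives. A smoothness claim, which an estimator has to trust, is needed by a wrapper only for transparency.

Several questions remain. Our lower bounds treat $k/\gamma$ and $m$ separately, and we do not know whether their product is necessary. Theorem~\ref{thm:renyi} gives no bound on the number of calls. We have not optimized constants or local computation, and we have not implemented the wrappers. By Theorem~\ref{thm:third}, a practical wrapper for continuous outputs will need stronger smoothness claims or approximate transparency. Finally, it would be useful to handle boxes that keep state between calls, and observers who see the running time.

\appendix
\subsection{Proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:np}]
Theorem 2 and Proposition 21 of \cite{NP} state the following. If $I\subset(0,1)$ is a closed interval and $g:I\to(0,1)$ is real analytic, then a coin of bias $g(p)$ can be simulated from a coin of unknown bias $p\in I$, and the number of tosses has exponential tails uniformly in $p$.

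Given a result $Y$ of the probe, toss a coin of bias $\frac12+\frac Y{4B}$. Its overall bias is $\frac12+\frac\theta{4B}\in[\frac14,\frac34]$, an affine function of $\theta$, so the cited result gives the required coin. For a general $f$, rescale $f$ affinely into $(0,1)$ and undo the rescaling on the outcome.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tele}]
Choose $j$ with probability $a_j/A$, draw $n_j$ samples, and return $A/a_j$ times the average of $T_j-T_{j-1}$ over their orderings. The result lies in $[-A,A]$. By exchangeability its mean is the absolutely convergent series $\sum_j\E(T_j-T_{j-1})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:excess}]
Let $\xi\in[-B,B]^k$ consist of one run of each probe. Put $n_j=4^j\lceil\log(2k)\rceil$, and let $v_j$ be the value of $v$ at the mean of $\xi_1,\dots,\xi_{n_j}$. Then $v_j\to v(\theta)$ almost surely and boundedly.

Fix a list of $n_j$ values and order it at random. Hoeffding's inequality holds for sampling without replacement \cite{Hoef}. With a union bound over the coordinates it gives, for $u\ge2$,
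\[
\Pr\big(|v_{j-1}-v_j|>LBu\,2^{1-j}\big)\le(2k)^{1-u^2/2}\le2^{1-u^2/2}.
\]
So there is $c=c(B,L)$ such that, for every list,
\begin{equation}\label{eq:four}
\E|v_{j-1}-v_j|^4\le(c2^{-j})^4 .
\end{equation}
We apply Lemma~\ref{lem:tele} with $a_0=1+L(B+1)$. If $\eta=0$, take $T_j=v_j^+$ and $a_j=c2^{-j}$ for $j\ge1$.

If $\eta>0$, let $s\ge1$ be an integer chosen below, and put $b_j=2^{-s}/(j-s+1)$ for $j\ge s$. Define
\[
T_j=v_j^+\quad(j<s),\qquad T_j=\Big(\min_{s\le i\le j}(v_i-b_i)\Big)^+\quad(j\ge s).
\]
For $1\le j\le s$, \eqref{eq:four} allows $a_j=(c+1)2^{-j}$. For $j=s+i$ with $i\ge1$,
\[
0\le T_{j-1}-T_j\le\Big(v_{j-1}-v_j-\frac{2^{-s}}{i(i+1)}\Big)^+ .
\]
Since $(u-t)^+\le u^4/t^3$ for $t>0$, \eqref{eq:four} allows $a_{s+i}=c^4\,2^{-s}16^{-i}i^3(i+1)^3$. Therefore
\[
1\le A=O(1),\qquad\sum_{j>s}a_j=O(2^{-s}),\qquad\sum_ja_jn_j=O(2^s\log(2k)).
\]
Let $h=\lim\E T_j$. From $0\le T_j\le v_j^+$ we get $0\le h\le v(\theta)^+$. By \eqref{eq:four}, $\E|v_s-v(\theta)|\le c2^{-s}$, and so
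\[
h\ge\E T_s-\sum_{j>s}a_j\ge v(\theta)-c'2^{-s}
\]
for some $c'=c'(B,L)$. Take the least $s\ge1$ with $c'2^{-s}\le\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
We use a Bernoulli race, as in \cite{DHKN}. Toss a fair coin, and call $\Smp(x)$ on heads and $\Smp(x_0)$ on tails. Repeat until the answer is $z$. This takes at most $2/\mu(z)$ expected calls, and the last toss is heads with probability
\[
\theta=\frac{p_x(z)}{p_x(z)+\mu(z)} .
\]
Let $\theta_0=e^\epsilon/(1+e^\epsilon)$, and let $\theta'$ be the $\frac{1-\theta_0}2$-clipping of $\theta$ to $[0,\theta_0]$. Then $\theta'$ lies in a fixed compact interval to the left of $1$. So Lemma~\ref{lem:np} gives a probe for $\rho_x(z)=\theta'/(1-\theta')$ that uses $O(1)$ expected races. Put
\begin{equation}\label{eq:norm}
r_x=\rho_x+1-\int\rho_x\,d\mu .
\end{equation}
Probing the integral costs $O(\E_{z\sim\mu}[1/\mu(z)])=O(m)$ expected calls.

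If $\K$ is honest or $x=x_0$, then $p_x$ has the same support as $\mu$, and $\theta\le\theta_0$ for every $z$ in it. Hence $\rho_x=p_x/\mu$, its integral is $1$, and $r_x=\rho_x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:haar}]
Fix $x$ and $z$. For $i\ge1$, let $I_i$ be the dyadic interval of length $2^{-i}$ that contains $z$, and let $I_i'$ be the other half of $I_{i-1}$, where $I_0=[0,1]$. Put $n_j=8^j$. Let $u_{j,i}$ and $u'_{j,i}$ be $2^i$ times the fractions of the first $n_j$ samples from $\K(x)$ that fall in $I_i$ and in $I'_i$. Put $H=1+C$, let $\pi_i$ be the projection of $\R$ onto $[-C2^{-i},C2^{-i}]$, and define
\[
T_j=1+\frac12\sum_{i=1}^j\pi_i\big(\min(u_{j,i},H)-\min(u'_{j,i},H)\big).
\]
Fix a list of $n_j$ samples, order it at random, and let $i<j$. Write $u=u_{j,i}$ and $\tilde u=u_{j-1,i}$. If $u=0$, then $\tilde u=0$. Otherwise the hypergeometric variance gives $\E(\tilde u-u)^2\le2^iu/n_{j-1}$, and
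\[
|\min(\tilde u,H)-\min(u,H)|\le2\sqrt H\,|\sqrt{\tilde u}-\sqrt u|\le2\sqrt H\,\frac{|\tilde u-u|}{\sqrt u}.
\]
So the left side has mean at most $2\sqrt{H2^i/n_{j-1}}$. The same holds for $u'$. Summing over $i<j$ and adding the new term $i=j$, we get $\E|T_j-T_{j-1}|=O(2^{-j})$ for every list.

Lemma~\ref{lem:tele} now gives a probe for $\rho_x(z)=\lim\E T_j$ that makes $8^j$ calls with probability $O(2^{-j})$. This is the stated tail. Define $r_x$ by \eqref{eq:norm}.

Suppose that $p_x$ is $C$-Lipschitz. Then $p_x\le H$, and its averages over $I_i$ and $I_i'$ differ by at most $C2^{-i}$. So, as $j\to\infty$, half of the $i$-th summand tends almost surely to the average of $p_x$ over $I_i$ minus its average over $I_{i-1}$. By dominated convergence the sum telescopes to $\rho_x(z)=p_x(z)$. Hence $r_x=p_x$.
\end{proof}

\subsection{Proofs of the positive results}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
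Let $b=e^\epsilon$, $b'=e^{\epsilon+\gamma/2}$ and $\eta=1/b-1/b'$. Note that $b+\eta\le b'$. Let $s_x=r_x-h_1+h_2$ be the pointwise $\eta$-clipping of $r_x$ to $[1/b,b]$, so that $1/b'\le s_x\le b'$. Put
\[
\Delta=\int(h_1+h_2)\,d\mu,\qquad A=\frac b{b-1},\qquad G_x=s_x+A\Delta .
\]
The wrapper returns $\textsc{Draw}(G_x)$. Since $|\int s_x\,d\mu-1|\le\Delta$,
\[
1+(A-1)\Delta\le\int G_x\,d\mu\le1+(A+1)\Delta .
\]
We have $A=b(A-1)\le b'(A-1)$. Also $A+1\le bA\le b'A$, because $2b-1\le b^2$. Therefore
\[
\frac1{b'}\int G_x\,d\mu\le\frac1{b'}+A\Delta\le G_x\le b'+A\Delta\le b'\int G_x\,d\mu .
\]
So for every $x$ the result has $\mu$-density in $[1/b',b']$, which gives $(2\epsilon+\gamma)$-LDP.

If $\K$ is honest, then $h_1=h_2=0$ and $G_x=p_x/\mu$. Each round uses $O(1/\gamma)$ expected probes of $r_x$ at points drawn from $\mu$, which gives the cost. The last assertion follows from the case $\gamma=0$ and Theorem~\ref{thm:lower}(b).
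\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Let $\eta=\tau\gamma/16$. Divide $\X$ into $k=\lceil D/\eta\rceil$ equal buckets with mid-points $x_1,\dots,x_k$, and write $r_i=r_{x_i}$. For $x$ in bucket $i$, let $u_x$ be the pointwise $\eta$-clipping of $r_x-r_i$ to $[-\eta,\eta]$, and put $s_x=r_i+u_x-\int u_x$. Then
\begin{equation}\label{eq:s}
\int s_x=1\ \text{ and }\ |s_x-r_i|\le4\eta\ \text{ for every }\K,\qquad s_x=p_x\ \text{ for }\K\in\Lip .
\end{equation}
Let $d(z)$ be the $\eta$-excess of
\[
\max\Big\{\frac{\max_ir_i(z)-e^\epsilon\min_ir_i(z)}{e^\epsilon-1},\ \tau-\min_ir_i(z)\Big\}.
\]
The wrapper returns $\textsc{Draw}(G_x)$, where $G_x=s_x+d$. If $\K$ is honest, then $d=0$ and $G_x=p_x$.

For general $\K$, fix $z$ and let $\ell=\min_ir_i(z)+d(z)$. By Lemma~\ref{lem:excess}, $\ell\ge\tau-\eta$ and $\max_ir_i(z)+d(z)\le e^\epsilon\ell+(e^\epsilon-1)\eta$. By \eqref{eq:s}, for every $x$,
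\[
\tau/2\le\ell-4\eta\le G_x(z)\le e^\epsilon(\ell+4\eta).
\]
Moreover $(\ell+4\eta)/(\ell-4\eta)\le1+8\eta/(\tau-5\eta)\le e^\gamma$. Since $\int G_x=1+\int d$ for every $x$, the wrapper is sound.

The expected number of probes from Lemma~\ref{lem:haar} is $O(k\log(2k)/\eta)=O(\gamma^{-2}\log(2/\gamma))$. If the $i$-th of them makes $N_i$ calls, then $\min(N_i,n)$ has mean $O(n^{2/3})$ given the past. Also $\min(N,n)\le\sum_i\min(N_i,n)$. The tail bound follows from $\Pr(N>n)\le\E\min(N,n)/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:renyi}]
We use the following case of \cite[Theorem 5.2]{PS}. Let $P\subset[0,1]^n$ be compact and let $f:P\to[0,\frac12]$ be continuous. Suppose there are $c>0$ and an integer $b$ such that, for all $p,q\in P$ with $f(q)>0$,
\begin{equation}\label{eq:ps}
f(p)\ge c\Big(\prod_{i:\,q_i>0}p_i\prod_{i:\,q_i<1}(1-p_i)\Big)^b .
\end{equation}
Then a coin of bias $f(p)$ can be simulated from coins of biases $p_1,\dots,p_n$, with almost sure termination for every $p\in P$.

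Let $P$ be the set of stochastic matrices $p=(p_x(z))$. The sampler provides a coin for each entry. Put $R=e^{(\alpha-1)\epsilon}>1$, $\bar p=\frac1k\sum_yp_y$, $p^t_x=(1-t)p_x+t\bar p$, and
\[
\Psi(p,t)=\max_{x,y}\sum_z\phi\big(p^t_x(z),p^t_y(z)\big),\qquad\phi(u,w)=u^\alpha w^{1-\alpha}.
\]
With $\phi(0,0)=0$ and $\phi(u,0)=\infty$ for $u>0$, the function $\phi$ is convex and lower semicontinuous. Also $\Psi(p,1)=1<R$. So $\{t\in[0,1]:\Psi(p,t)\le R\}$ is an interval $[\lambda(p),1]$. We have $\Psi(p,t)>R$ for $t<\lambda(p)$ and, by convexity, $\Psi(p,t)<R$ for $t>\lambda(p)$.

For fixed $t>0$, the arguments of $\phi$ lie in the cone $0\le u\le(k/t)w$, where $\phi$ is continuous. So $\Psi(\cdot,t)$ is continuous, and both strict inequalities persist near $p$. Hence $\lambda$ is continuous.

Define $F_x=p_x^{\lambda(p)}$. This mechanism is $(\alpha,\epsilon)$-LRDP, depends continuously on $p$, and equals $p$ when $p$ is honest. It remains to sample from it. The average of the $F_y$ is $\bar p$, so for each $z$ some $y$ has $F_y(z)\ge\bar p(z)$. Then $\phi(F_y(z),F_x(z))\le R$ gives
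\[
F_x(z)\ge e^{-\epsilon}\,\bar p(z)^{\alpha/(\alpha-1)} .
\]
Let $f(p)=F_x(z)/2$. If $f(q)>0$, then $q_y(z)>0$ for some $y$, so the product in \eqref{eq:ps} is at most $p_y(z)\le k\bar p(z)$. Thus \eqref{eq:ps} holds with $b=\lceil\alpha/(\alpha-1)\rceil$ and $c=e^{-\epsilon}k^{-b}/2$. The wrapper repeatedly picks a uniform $z$ and accepts it with probability $F_x(z)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:renyilip}]
The lower bound is proved together with Theorem~\ref{thm:third} below. For the wrapper, let $\eta$ be a small constant multiple of $\gamma$. Define the buckets, $r_i$ and $s_x$ as in the proof of Theorem~\ref{thm:lip}, and $R$ and $\phi$ as in the previous proof.

Let $d(z)$ be the $\eta$-excess of $\tau-\min_ir_i(z)$, and put $g_i=r_i+d$. Then $\tau/2\le g_i\le O(1)$, and all the $g_i$ have the same integral $I\ge1$. Lemma~\ref{lem:np} gives probes for $g_i(z)^\alpha$ and $g_j(z)^{1-\alpha}$, and hence for $H_{ij}=\int\phi(g_i,g_j)$. Let $\lambda$ be the $\eta$-excess of $\max_{i,j}(H_{ij}-RI)/(R-1)$. The wrapper returns $\textsc{Draw}(G_x)$, where $G_x=s_x+d+\lambda$.

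If $\K$ is honest, then $d=0$, $\lambda=0$ and $G_x=p_x$. In general, $\phi$ is convex and homogeneous of degree one, hence subadditive. So
\[
\int\phi(g_i+\lambda,g_j+\lambda)\le H_{ij}+\lambda\le R(I+\lambda)+(R-1)\eta\le R(I+\lambda)(1+\eta).
\]
For $x$ in bucket $i$, \eqref{eq:s} shows that $G_x/(g_i+\lambda)$ lies within $8\eta/\tau$ of $1$, and that $\int G_x=I+\lambda$. Thus the divergence between any two normalized $G_x$ is at most $\epsilon+O(\eta)\le\epsilon+\gamma$. The tail bound follows as in Theorem~\ref{thm:lip}.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In (a)--(c) we use mechanisms supported on two outputs, $0$ and $1$, and call $p_x(1)$ the \emph{bias} at $x$. If $0<q\le p\le\frac12$, then $(1-q)/(1-p)\le p/q$. So a mechanism with biases in $(0,\frac12]$ is honest as soon as their ratios are at most $e^\epsilon$.

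\medskip\noindent\emph{(a)}
Give bias $p$ to $x_0$ and bias $q$ to all other inputs. If $N$ is bounded, the probabilities that $\W$ returns $1$ on $x_0$ and on another fixed input are polynomials in $(p,q)$. They equal $p$ and $q$ on a nonempty open set, and hence everywhere. At $(\frac12,0)$ this contradicts soundness.

\medskip\noindent\emph{(b) and (c).}
Write $\epsilon'=\epsilon+\gamma$, where $0\le\gamma<\epsilon$, and let $\gamma<\lambda\le\epsilon$. Split $\X$ into sets $U$ and $V$, with bias $e^{-\lambda}/2$ on $U$ and $e^{-\epsilon}/2$ on $V$. For $x\in U$, let $\K^x$ be obtained by raising the bias at $x$ to $1/2$. For $y\in V$, let $\K_y$ be obtained by lowering the bias at $y$ to $e^{-\epsilon-\lambda}/2$. Both are honest.

In the mechanism $\K^x_y$ with both changes, the ratio between these two biases is $e^{\epsilon+\lambda}$. By soundness, the wrapper must move one of them by a factor of at least $e^{(\lambda-\gamma)/2}$. So there is $\omega=\Omega(\lambda-\gamma)$ such that every pair $(x,y)\in U\times V$ satisfies one of the following:
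\begin{itemize}
\item[(i)] on input $x$, the probability of returning $1$ differs by at least $\omega$ between $\K^x$ and $\K^x_y$;
\item[(ii)] on input $y$, it differs by at least $\omega$ between $\K_y$ and $\K^x_y$.
\end{itemize}
In case (i), the two runs can be coupled until the first call to $\Smp(y)$. So the run on $x$ with $\K^x$ calls $\Smp(y)$ with probability at least $\omega$. Case (ii) is symmetric.

For (b), take $\lambda=\epsilon$ and $U$ countably infinite. An almost surely finite run calls only finitely many inputs with probability at least $\omega$ each, by the reverse Fatou lemma. So only countably many $y$ satisfy (i) for some $x$. Any other $y\in V$ satisfies (ii) for all $x\in U$, which contradicts the same fact.

For (c), take $|U|=\lfloor k/2\rfloor$. Consider the $k$ honest runs, on $x$ with $\K^x$ and on $y$ with $\K_y$. Each of the $\Omega(k^2)$ pairs contributes at least $\omega$ to the sum of their expected costs. With $\lambda=\epsilon$, this gives $N^\star=\Omega(k)$.

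For small $\gamma$ take $\lambda=2\gamma$. We show that each pair then contributes $\Omega(1/\gamma)$. In either case, the two mechanisms differ at a single input, where the honest one has bias $\theta\in[e^{-\epsilon}/2,1/2]$ and $\K^x_y$ has bias $\theta+t$, with $|t|=O(\gamma)$. For small $\gamma$, the mechanism with bias $\theta-t$ at that input is honest too. By transparency, the probability of returning $1$ is the same at $\theta$ and at $\theta-t$.

Let $L_\pm$ be the likelihood ratios of the whole run under $\theta\pm t$ relative to $\theta$, and let $Y=L_++L_--2$. All expectations are under $\theta$. Almost sure termination gives $\E Y=0$. Therefore
\[
\omega\le\big|\E[Y;\ \W\text{ returns }1]\big|\le\E(-Y)^+ .
\]
Let $N'$ count the calls to the input in question. Each of them multiplies $L_+L_-$ by $1-t^2/\theta^2$ or by $1-t^2/(1-\theta)^2$. Hence $0\le L_+L_-\le1$ and
\[
-Y\le2-2\sqrt{L_+L_-}\le2(1-L_+L_-)\le2N't^2/\theta^2 .
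\]
So $\E N'\ge\omega\theta^2/(2t^2)=\Omega(1/\gamma)$.

\medskip\noindent\emph{(d)}
Let $M=\lfloor m/2\rfloor$ be large, $r=\lceil\log M\rceil$, $\ell=2r+1$ and $s=\min(\epsilon,1)/(4\ell^2)$. For integers $|i|\le\ell$, put
\[
\theta_1(i)=\frac{i^2}{4\ell^2},\qquad\theta_0(i)=\theta_1(i)+s .
\]
Given \emph{types} $i_1,\dots,i_M$, the mechanism outputs a pair consisting of a uniform cell $j\le M$ and a bit. The bit has bias $\theta_0(i_j)$ on input $x_0$, and bias $\theta_1(i_j)$ on every other input. Fix one other input $x_1$. If no type is $0$, the mechanism is honest.

Let $\nu_o$ and $\nu_e$ be the laws of $\mathrm{Bin}(2\ell,\frac12)-\ell$ conditioned to be odd and even, respectively. A finite difference of order $2\ell$ annihilates polynomials of lower degree, so the two laws have the same moments up to order $4r$. Moreover $\pi:=\nu_e(0)=2\binom{2\ell}{\ell}4^{-\ell}\ge\ell^{-1/2}$. We draw the types independently, either all from $\nu_o$ or all from $\nu_e$.

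Let $Q$ be the event that $N\le M$ and no cell occurs in more than $r$ answers of the sampler. The probability of $Q$, alone or together with a given result, is a polynomial of degree at most $r$ in each $i_j^2$. So the following quantities are the same under both laws:
\[
\delta=\max_{a\in\{0,1\}}\Pr(Q^c\text{ on input }x_a),\qquad
u_a(i)=\sum_j\Pr\big(Q,\ \W(x_a)=(j,1)\ \big|\ i_j=i\big).
\]
Here conditioning means that $i_j$ is set to $i$ and the other types remain random.

The function $w_a=\theta_a-u_a$ is a polynomial of degree at most $2r$ in $i$. By transparency, for odd $i$ it equals the sum defining $u_a(i)$ with $Q^c$ in place of $Q$, computed under $\nu_o$. Hence $0\le w_a(i)\le1$ for odd $i$, and $\E_{\nu_o}w_a\le\delta$. Therefore
\[
\pi\,w_a(0)^2\le\E_{\nu_e}w_a^2=\E_{\nu_o}w_a^2\le\delta .
\]
With $\rho=\delta/\pi$, this says that $u_0(0)\ge s-\sqrt\rho$ and $u_1(0)\le\sqrt\rho$.

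For each choice of types, apply soundness to the set $\{(j,1):i_j=0\}$, and average under $\nu_e$. This gives $\pi u_0(0)\le e^{\epsilon'}(\pi u_1(0)+\delta)$, and so
\[
s-\sqrt\rho\le e^{\epsilon'}(\sqrt\rho+\rho).
\]
Thus $\rho=\Omega(s^2)$ and $\delta=\Omega(\ell^{-9/2})$.

The cells in the answers are i.i.d.\ uniform. So some cell occurs more than $r$ times in the first $M$ answers with probability at most $M/(r+1)!\le1/M$. Under $\nu_o$ every mechanism is honest, and Markov's inequality gives $\delta\le(N^\star+1)/M$. The bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:third} and of the lower bound in Theorem~\ref{thm:renyilip}]
LDP implies LRDP at the same level. So in both cases $\W^\K$ is $(\alpha,\epsilon')$-LRDP for every $\K$ (take $\alpha=2$ in Theorem~\ref{thm:third}), and $\W$ is transparent on the $\epsilon$-LDP members of $\Lip$. Suppose that $\E N^\beta$ is bounded on these mechanisms. We may assume $\frac13<\beta\le\frac12$.

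Fix a small $\kappa>0$ with $(e^{\epsilon'}\kappa/2)^{1-1/\alpha}<\frac12$. Let $\psi:\R\to[-1,1]$ be a Lipschitz function of period $1$ with $\psi(0)=0$, $\int_0^1\psi=0$ and $\int_0^1\psi^2=1-\kappa$, for instance a trapezoidal wave. Divide $[0,1]$ into $M$ equal cells. For signs $\sigma\in\{\pm1\}^M$, put $f_\sigma(z)=\sigma_j\psi(Mz)$ on cell $j$. For $t\in[0,1]$, consider the mechanism
\[
p_x(z)=1+t\,x\,f_\sigma(z).
\]
For a small constant $c$ and large $M$, it is an $\epsilon$-LDP member of $\Lip$ whenever $t\le t_0:=c/M$.

Take $\sigma$ uniformly random. Let $z_1,z_2,\dots$ be a tape of i.i.d.\ samples from $1+tf_\sigma$. We answer a call $\Smp(y)$ with the next tape entry with probability $y$, and with a fresh uniform point otherwise. A run is then a function of at most $N$ tape entries and of auxiliary randomness independent of $\sigma$ and of the tape. Fix the wrapper's input $x\in\{0,1\}$ and call its result $Z$. We write $\E_t$ for expectation at parameter $t$, and let $M\to\infty$.

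\medskip\noindent\emph{Step 1: short runs are linear in $t$.}
Let $n_0=\lfloor M^{1/4}\rfloor$. Let $Q$ be the event that $N\le n_0$ and $z_1,\dots,z_{n_0}$ lie in distinct cells. Relative to $t=0$, these entries have likelihood ratio $\prod_{i\le n_0}(1+tf_\sigma(z_i))$. On $Q$, this product averages to $1$ over $\sigma$. So the probability of $Q$ does not depend on $t$, and computing it at $t=0$ gives
\begin{equation}\label{eq:Q}
\Pr(Q^c)\le n_0^2/M+O(n_0^{-\beta})=O(M^{-\beta/4}).
\end{equation}
Now multiply the product by $f_\sigma(Z)$, expand it, and average over $\sigma$. On $Q$, the only term that can survive is the linear term of the entry lying in the cell of $Z$. Hence
\begin{equation}\label{eq:lin}
\E_t[f_\sigma(Z);Q]=t\,\E_1[f_\sigma(Z);Q].
\end{equation}

\noindent\emph{Step 2: the other runs contribute $o(t_0)$ at $t=t_0$.}
Let $S_j(n)$ be the sum of $\operatorname{artanh}(t_0\psi(Mz_i))$ over those $i\le n$ for which $z_i$ is in cell $j$. Condition on the auxiliary randomness and on the tape up to the stopping time $N'=\max(N,n_0)$. This determines $Z$ and $Q$, and by Bayes' rule $\sigma_j$ has conditional mean $\tanh S_j(N')$. Therefore
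\[
\big|\E_{t_0}[f_\sigma(Z);Q^c]\big|\le\E_{t_0}\big[\min(1,\max_j|S_j(N')|);Q^c\big].
\]
Given $\sigma$, the increments of $S_j$ are i.i.d.\ and bounded by $2t_0$. Their variance is $O(t_0^2/M)$, and so is their mean, because $\int_0^1\psi=0$. For $n\le M^3$, the total drift $O(nt_0^2/M)$ is $O(t_0\sqrt{n/M})$. By Bernstein's inequality and a union bound, with probability at least $1-M^{-2}$,
\[
|S_j(n)|=O\big(t_0(1+\sqrt{n/M})\log M\big)\quad\text{for all }j\text{ and all }n\le M^3 .
\]
The moment assumption gives $\Pr(N>M^3)=O(M^{-3\beta})$ and $\E_{t_0}[\sqrt{N/M};N\le M^3]=O(M^{1-3\beta})$. Together with \eqref{eq:Q}, these bounds yield
\begin{equation}\label{eq:long}
\big|\E_{t_0}[f_\sigma(Z);Q^c]\big|\le M^{-2}+O(M^{-3\beta})+O\big(t_0(M^{-\beta/4}+M^{1-3\beta})\log M\big)=o(t_0).
\end{equation}

\noindent\emph{Step 3: the contradiction.}
Transparency gives $\E_{t_0}f_\sigma(Z)=t_0x(1-\kappa)$. By \eqref{eq:lin} and \eqref{eq:long}, $\E_1[f_\sigma(Z);Q]\to x(1-\kappa)$. By \eqref{eq:Q}, also $\E_1f_\sigma(Z)\to x(1-\kappa)$. Put $g_\sigma=(1-f_\sigma)/2$, which takes values in $[0,1]$. At $t=1$, the mean of $g_\sigma(Z)$ tends to $\frac12$ on input $0$ and to $\kappa/2$ on input $1$.

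For each $\sigma$, soundness and H\"older's inequality give
\[
\E\big[g_\sigma(\W(0))\mid\sigma\big]\le\Big(e^{\epsilon'}\,\E\big[g_\sigma(\W(1))\mid\sigma\big]\Big)^{1-1/\alpha}.
\]
By Jensen's inequality, the same bound holds after averaging both expectations over $\sigma$. In the limit, $\frac12\le(e^{\epsilon'}\kappa/2)^{1-1/\alpha}$, contrary to the choice of $\kappa$.
\end{proof}

\end{document}
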